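# Tight Size Bounds for Propagating Integer Programming and MaxSAT Formulations of Exact Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The clique partitioning problem asks for a partition of an edge-weighted complete graph that maximizes the weight inside the clusters. For $n$ vertices and at most $m$ nonzero weights, Miyauchi, Sonobe, and Sukegawa (2018) solve it using $O(nm)$ linear constraints or hard clauses. Their formulations are *propagating*: when the variables along a positive path are set to 1, bound or unit propagation sets to 1 the variable of a negative edge joining its ends. We determine how small a formulation can be if it has this property and admits every partition, allowing arbitrary auxiliary variables and coefficients. Let $n^{1+\alpha}\le m\le n^2$ for a fixed $\alpha>0$. First, the optimal worst-case number of nonzeros in a mixed-integer formulation is $\Theta(nm)$. Second, for 0-1 formulations with polynomially many variables, the optimal worst-case number of constraints is $\Theta(nm/\log n)$. Third, the optimal worst-case number of hard clauses, of any length, is $\Theta(nm)$. Moreover, no set of transitivity constraints can be compressed by more than a constant factor, in nonzeros or in clauses, while preserving its propagations.

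## 1 Introduction

Many clustering tasks are specified by pairwise preferences. In the *clique partitioning problem* (CPP), these form a weight function $c:E\to\mathbb{Q}$ on a complete graph $G=(V,E,c)$. The objective is to partition $V$, into any number of clusters, so that the total weight inside the clusters is as large as possible. We write $n=|V|$, let $m_{>0}$ be the number of positive weights, and let $m$ be an upper bound on the number of nonzero weights.

Exact solutions are usually obtained with integer linear programming (ILP) or maximum satisfiability (MaxSAT) solvers, for which the size of the formulation is a major obstacle.

**Mathematical programming formulations.** Grötschel and Wakabayashi (1989) use a binary variable $x_{ij}$ indicating that $i$ and $j$ share a cluster, together with all $3\binom n3$ *transitivity constraints* $x_{ij}+x_{jk}-x_{ik}\le1$. Building on Miyauchi and Sukegawa (2015), Miyauchi, Sonobe, and Sukegawa (2018) keep only the $O(nm_{>0})$ constraints with $c_{ij}>0$ or $c_{jk}>0$. The resulting problem $\mathrm{RP}^*(G)$, followed by a post-processing step `pp`, solves CPP. The key to their proof is a propagation argument along positive paths. Koshimura et al. (2022) and Sukegawa (2026) gave further rules for selecting transitivity constraints. These works do not address what could be saved with new variables and different inequalities.

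**Constraint satisfaction formulations.** Bryant and Velev (2002) reduced the number of transitivity clauses for sparse graphs by chordal completion. Berg and Järvisalo (2017) encode cluster labels in binary, which takes only $O(\log n)$ clauses per nonzero weight. However, two equalities between unassigned labels do not propagate a third. This raises the question of whether compactness and propagation can be combined.

Propagation with auxiliary variables is a standard subject in the study of encodings (e.g., Kučera, Savický, and Vorel 2019). Bessiere et al. (2009) relate it to monotone circuits, but their translation loses a factor equal to the number of auxiliary variables. The closest circuit bounds we know are $\Omega(n^3/\log^3 n)$ for triangle detection (Alon and Boppana 1987) and $\Omega(n^3)$ for Boolean matrix multiplication (Paterson 1975; Mehlhorn and Galil 1976). The former loses logarithmic factors. The latter uses correctness on all matrices, whereas a clustering formulation need only be sound on partitions.

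### 1.1 Our Contribution

We study formulations that admit every partition and are propagating, as defined in Section 2. Fix $\alpha>0$ and let $n^{1+\alpha}\le m\le n^2$. Our results are the following.

1. We construct instances with weights in $\{-1,0,1\}$ for which every propagating formulation has $\Omega(nm)$ nonzeros, even with unbounded integer and continuous auxiliary variables.
2. We give an exact algorithm based on a propagating 0-1 formulation with $O(nm/\log n)$ constraints and at most $n^4$ variables. No propagating 0-1 formulation with polynomially many variables does asymptotically better on our instances.
3. We show that every propagating MaxSAT formulation for these instances has $\Omega(nm)$ hard clauses.
4. For *every* set $\mathcal T$ of transitivity constraints, we show that preserving its propagations requires $\Omega(|\mathcal T|)$ nonzeros, and $\Omega(|\mathcal T|)$ clauses in the case of MaxSAT.

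The first three results say that, within this class, the constraint count of $\mathrm{RP}^*(G)$ can be improved by exactly a logarithmic factor in the worst case. Its memory requirement and its clause count cannot be improved beyond a constant factor. The lower bounds do not require variables for zero-weight pairs. They extend to all $m\ge n$ with a loss of $n^{o(1)}$.

The fourth result applies instance by instance to each of the selection rules above. It also gives a tight cubic bound on monotone circuits for undirected transitive closure.

The proofs count bottlenecks, in the spirit of Haken (1995). We compare a derivation along a path with a random bipartition, and find a step that depends on all three thirds of the path. We then show that each step depends on only a few vertices *in expectation*. Using moments in place of a union bound is what avoids logarithmic losses.

## 2 Model and Examples

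Let $D$ be a set of pairs of vertices. A *formulation* is a finite system of linear inequalities with real coefficients, together with variable bounds (possibly infinite) and integrality requirements on some variables. Finite bounds on integer variables are integers. The system has a binary variable $x_e$ for each $e\in D$ and any number of auxiliary variables.

We require that it *admit every partition*: each partition of $V$ has a feasible point in which $x_{ij}=1$ exactly when $i$ and $j$ share a cluster. The lower bounds need no converse.

A formulation is *0-1* if all its variables have domain $\{0,1\}$. Clauses are read as inequalities in the usual way, so the hard clauses of a MaxSAT encoding form a 0-1 formulation. Variable bounds are not counted as constraints or nonzeros.

A *term* is a variable or its negative, and a *bound* is a statement $p\ge\beta$ about a term $p$. Each constraint $r$ can be written as $\sum_{p\in r}a_pp\le b$ with all $a_p>0$. A *propagation step* takes $q\in r$ and bounds $p\ge\beta_p$ for all $p\in r\setminus\{q\}$, and infers

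$$-q\ \ge\ \frac1{a_q}\Big(\sum_{p\in r\setminus\{q\}}a_p\beta_p-b\Big). \tag{1}$$

The right-hand side is rounded up if the variable of $q$ is integer. This is the usual bound tightening of ILP solvers, and on clauses it is unit propagation.

Let $P$ be a path from $u$ to $v$ in $(V,D)$, with $\{u,v\}\in D$. A bound is *derivable from $P$* if finitely many steps produce it from the variable bounds and the bounds $x_e\ge1$ for the edges $e$ of $P$. The formulation *propagates* $P$ if $x_{uv}\ge1$ is derivable from $P$.

A formulation is *propagating* for $G$ if $D$ contains all pairs of nonzero weight and it propagates every path of positive edges whose ends are joined by a negative edge.

Our lower bounds depend on one parameter of a family of paths. Let $w=3h$, and let $P$ be a random directed path on $w$ vertices. Write $P_1,P_2,P_3$ for the sets of its first, middle, and last $h$ vertices. We call $P$ *$t$-spread* if $\Pr[u_1\in P_1,\,u_2\in P_2,\,u_3\in P_3]\le1/t$ for all $u_1,u_2,u_3\in V$. In that case, all $X_1,X_2,X_3\subseteq V$ satisfy

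$$\Pr[P_i\cap X_i\ne\emptyset\text{ for }i=1,2,3]\le|X_1||X_2||X_3|/t. \tag{2}$$

In particular, $t\le n^3$.

**Example 1 (Transitivity constraints).** For $i<k$, write $(i,j,k)$ for the constraint $x_{ij}+x_{jk}-x_{ik}\le1$. A formulation *preserves* a set $\mathcal T$ of such constraints if it propagates the path $i,j,k$ for each $(i,j,k)\in\mathcal T$. A uniformly random one of these paths is $|\mathcal T|$-spread, with $h=1$.

**Example 2 (The problem $\mathrm{RP}^*(G)$).** This formulation has at most $2nm_{>0}$ constraints, each equivalent to a clause of length three. Along a positive path $v_0,v_1,\dots$, it derives $x_{v_0v_2}\ge1$, then $x_{v_0v_3}\ge1$, and so on. This is the argument for Lemma 1 of Miyauchi, Sonobe, and Sukegawa (2018). Hence $\mathrm{RP}^*(G)$ and its MaxSAT counterpart are propagating.

**Example 3 (Sparse instances).** Let $n\ge6h$ and $2n^{1+1/h}\le m\le n^2$. Put

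$$L=\lfloor\log_2(n/3h)\rfloor,\qquad d=\min\{L,\lfloor\log_2(m/n)\rfloor\}.$$

Then $1\le d\le L\le hd$. We use a layered de Bruijn graph with $3h$ layers, indexed cyclically, each a copy of $\{0,1\}^L$. Join a word in layer $i$ to a word in layer $i+1$ if the last $L-d$ bits of the former are the first $L-d$ bits of the latter.

Edges between layers $3h-1$ and $0$ get weight $-1$, and the other edges get weight $1$. Add isolated vertices to reach $n$ vertices, and give all remaining pairs weight zero. The number of nonzero weights is $3h2^{L+d}\le m$.

Choose a uniformly random cyclic binary word of length $3hd$. Let $P$ visit, in each layer $i=0,\dots,3h-1$, the window of length $L$ starting at position $id$. This is a positive path whose ends are joined by a negative edge.

**Lemma 1.** *The path in Example 3 is $t$-spread for $t=nm/(6h)^3$.*

*Proof.* Fix three vertices, one in each third of the layers. The cyclic gaps $g_1,g_2,g_3$ between their layers lie in $[1,2h-1]$ and sum to $3h$. Visiting all three vertices prescribes at least $\sum_i\min\{L,g_id\}$ bits of the word.

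The largest gap is at least $h$ and contributes $L$. The other two gaps sum to at least $h+1$. If one of them contributes $L$, the other contributes at least $d$. Otherwise they together contribute at least $(h+1)d\ge L+d$. Thus the probability is at most $2^{-2L-d}$. Finally, $2^L\ge n/(6h)$ and $2^d\ge m/(6hn)$. □

## 3 ILP Formulations

Throughout Sections 3, 4.1, and 5, we make the following assumption.

> **(H)** $P$ is a $t$-spread random path on $w=3h$ vertices, and the formulation propagates every outcome of $P$.

A *coloring* is a map $\sigma:V\to\{0,1\}$. For each coloring, fix a feasible point $z^\sigma$ representing the partition into its color classes. Let $\sigma^F$ denote $\sigma$ with the colors of $F\subseteq V$ reversed. Random colorings are uniform and independent of $P$.

A *probe* is a path in $(V,D)$ with between one and $w$ vertices. Derivability from a probe is defined as before, without requiring a variable for its ends. A *score* is a function $f$ from probes to $\mathbb R\cup\{-\infty\}$. We put

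$$f^*(\sigma)=\max\{f(S):S\text{ is a probe that is monochromatic under }\sigma\}.$$

The maximum exists because single vertices are monochromatic. The next lemma says that, near a random coloring, $f^*$ depends on few vertices, regardless of $n$. Let $M=(5w2^w)^{w+1}=2^{O(h^2)}$.

**Lemma 2.** *For every score $f$ there are sets $K_f(\sigma)\subseteq V$ with $\mathbb E\,|K_f(\sigma)|^3\le M^3$ and the following property. If $\tau$ differs from $\sigma$ on at most $w$ vertices and $f^*(\tau^F)\neq f^*(\tau)$, then $F$ meets $K_f(\sigma)$.*

*Proof.* We evaluate $f^*$ by a canonical decision tree, as in proofs of the switching lemma (Beame 1994). List the probes in nonincreasing order of score. In each round, take the first probe not yet known to contain both colors, query its unqueried vertices, and stop if it is monochromatic. The last probe attains $f^*$.

A round makes at most $w$ queries and is the last round with conditional probability at least $2^{-w}$. Hence, from any node of the tree, the number $Q$ of remaining queries satisfies $\Pr[Q>(j+1)w]\le(1-2^{-w})^j$. Consequently,

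$$\sum_{i\ge0}\Pr[Q>i]^{1/3}\le w+w\sum_{j\ge0}(1-2^{-w})^{j/3}\le4w2^w.$$

For a node $\nu$, let $N_k(\nu)$ count the query nodes reachable from $\nu$ using at most $k$ answers that disagree with $\sigma$. Put $N_{-1}=0$ and $M_k=\max_\nu(\mathbb E\,N_k(\nu)^3)^{1/3}$. Follow $\sigma$ from $\nu$, and let $\nu_i$ be the child not taken at query $i+1$. Then

$$N_k(\nu)=\sum_{i\ge0}\mathbf 1[Q>i]\,\big(1+N_{k-1}(\nu_i)\big).$$

Given the first $i+1$ answers, $\nu_i$ is fixed, and the colors queried in its subtree are still uniform. Thus the $i$th summand has $L^3$ norm at most $\Pr[Q>i]^{1/3}(1+M_{k-1})$. Minkowski's inequality gives $M_k\le4w2^w(1+M_{k-1})$, and so $M_w\le M$.

Let $K_f(\sigma)$ consist of the vertices queried at the nodes counted by $N_w(\text{root})$. It contains every vertex queried on input $\tau$. If $F$ avoids it, then $\tau$ and $\tau^F$ reach the same leaf. □

### 3.1 Our Lower Bound

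For a term $p$ and a probe $S$, let $\ell_p(S)$ be the supremum of all $\beta$ such that $p\ge\beta$ is derivable from $S$. Propagation is sound, so

$$\ell_p^*(\tau)\le p(z^\tau)\quad\text{for every coloring }\tau. \tag{3}$$

Taking $\tau$ constant shows that $\ell_p(S)<\infty$, so $\ell_p$ is a score.

Say that $\sigma$ is *aligned* with $P$ if it is $0$ on $P_1$ and $1$ on $P_2\cup P_3$. This has probability $2^{-w}$. For an aligned pair, put $\sigma'=\sigma^{P_2}$. The path $P$ is monochromatic under both $\sigma^{P_1}$ and $(\sigma')^{P_3}$. Hence Lemma 2 gives, for every score $f$,

$$f(P)>\max\{f^*(\sigma),f^*(\sigma')\}\ \Longrightarrow\ P_1\text{ and }P_3\text{ both meet }K_f(\sigma). \tag{4}$$

Call a bound $p\ge\beta$ *explained* if $p(z^\sigma)\ge\beta$ or $\ell_p^*(\sigma')\ge\beta$.

**Lemma 3.** *Let $\sigma$ be aligned with $P$, and let $u,v$ be the ends of $P$. All initial bounds of a derivation from $P$ are explained, but $x_{uv}\ge1$ is not.*

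*Proof.* The point $z^\sigma$ satisfies all initial bounds except $x_e\ge1$ for the edge $e$ joining $P_1$ to $P_2$. That edge is a probe that is monochromatic under $\sigma'$, so its bound is explained too. The ends $u,v$ have different colors under both $\sigma$ and $\sigma'$, and the last claim follows from (3). □

**Theorem 1.** *Under (H), the formulation has at least $t/(6\cdot2^wM^3)=t/2^{O(h^2)}$ nonzeros.*

*Proof.* For a set $X$ of terms of a constraint $r$, define the score $\ell_X=\sum_{p\in X}a_p\ell_p$ and the value $v_X(\sigma)=\sum_{p\in X}a_p\,p(z^\sigma)$. By (3), $\ell_X^*(\sigma)\le v_X(\sigma)$. Abbreviate $K_{\ell_X}(\sigma)$ to $K_X$.

Order the terms of each constraint. A *split* is a disjoint union $X=Y\cup Z$ of one of three kinds:

- a prefix, divided into its last term and the rest;
- a suffix, divided into its first term and the rest;
- a set $r\setminus\{q\}$, divided into the terms before and after $q$.

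If there are $\mathrm{nz}$ nonzeros, there are at most $3\,\mathrm{nz}$ splits.

Let $\sigma$ be aligned with $P$. By Lemma 3, some step (1) derives an unexplained bound from explained bounds $p\ge\beta_p$. For $X\subseteq r\setminus\{q\}$, put $\beta_X=\sum_{p\in X}a_p\beta_p$. Call $X$ explained if $v_X(\sigma)\ge\beta_X$ or $\ell_X^*(\sigma')\ge\beta_X$. The empty set and all singletons are explained.

We claim that $X=r\setminus\{q\}$ is not. If $v_X(\sigma)\ge\beta_X$, then the feasible point $z^\sigma$ satisfies (1), including the rounding. If instead $\ell_X(S)\ge\beta_X$ for a probe $S$ that is monochromatic under $\sigma'$, apply the same step to bounds derivable from $S$. Taking suprema gives $\ell_{-q}(S)\ge(\beta_X-b)/a_q$. For an integer variable, $\ell_{-q}(S)$ is an integer, so it is also at least the rounded value. In both cases the conclusion of the step would be explained, which proves the claim.

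Starting from $r\setminus\{q\}$ and repeatedly passing to an unexplained part, we reach a split $X=Y\cup Z$ in which $X$ is unexplained while $Y$ and $Z$ are explained. We have

$$\ell_X(P)\ge\beta_X>\max\{\ell_X^*(\sigma),\ell_X^*(\sigma')\},$$

so $P_1$ and $P_3$ meet $K_X$ by (4).

Since $\beta_X>v_X(\sigma)$, one of the parts, say $Y$, has $\beta_Y>v_Y(\sigma)$. As $Y$ is explained, $\ell_Y^*(\sigma')\ge\beta_Y>\ell_Y^*(\sigma)$. By Lemma 2, $P_2$ meets $K_Y$.

The sets $K_X,K_Y,K_Z$ depend only on the split and on $\sigma$, not on $P$. Therefore (2) and Hölder's inequality give

$$2^{-w}\le\sum_{\text{splits}}\frac{\mathbb E\big[|K_X|^2(|K_Y|+|K_Z|)\big]}{t}\le\frac{6\,\mathrm{nz}\,M^3}{t}.\qquad\square$$

## 4 ILP-Based Exact Algorithm with Fewer Constraints

Theorem 1 leaves room for formulations with fewer but longer constraints. We obtain one by aggregating implications and enumerating the subsets of small blocks, as in the "Four Russians" technique (Arlazarov et al. 1970).

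Let $\mathcal T$ be a set of transitivity constraints and $B\ge1$ an integer. For each pair $i<k$, divide $\{j:(i,j,k)\in\mathcal T\}$ into blocks of size $B$ and at most one smaller block. For each block $J$ and each $X\subseteq J$, introduce a binary variable $y_{ikJX}$, associated with the edge set

$$\{\{i,j\}:j\in X\}\cup\{\{j,k\}:j\in J\setminus X\}.$$

Let $Y_e$ be the set of new variables whose edge set contains $e$. The formulation $\mathrm{BP}(\mathcal T,B)$ has the constraints

$$\sum_{y\in Y_e}y\ge|Y_e|\,x_e\qquad\text{for each pair }e, \tag{5}$$

$$x_{ik}+\sum_{X\subseteq J}(1-y_{ikJX})\ge1\qquad\text{for each }i<k\text{ and each of its blocks }J. \tag{6}$$

**Theorem 2.** *$\mathrm{BP}(\mathcal T,B)$ has at most $n^2+|\mathcal T|/B$ constraints and at most $\binom n2+2^B|\mathcal T|$ variables. It preserves $\mathcal T$, and its feasible points project exactly onto the 0-1 solutions of $\mathcal T$.*

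*Proof.* The number of blocks is at most $\min\{|\mathcal T|,\binom n2+|\mathcal T|/B\}$, which gives the counts.

Suppose $x_{ij}=x_{jk}=1$ with $j\in J$. The edge set of every $y_{ikJX}$ contains one of these two edges. Thus propagation on (5) sets all these variables to 1, and propagation on (6) then sets $x_{ik}=1$.

Conversely, let $x$ satisfy $\mathcal T$, and set each new variable to the maximum of $x$ over its edge set. Then (5) holds. If $x_{ik}=0$, the set $X=\{j\in J:x_{ij}=0\}$ has $y_{ikJX}=0$, so (6) holds. □

Now let $\mathcal T$ be the constraint set of $\mathrm{RP}^*(G)$ and let $B=\lfloor\log_2n\rfloor$. Our algorithm maximizes $\sum c_{ij}x_{ij}$ over $\mathrm{BP}(\mathcal T,B)$ and applies `pp`. This procedure returns the connected components of the positive edges with $x_{ij}=1$. It turns any optimal solution of $\mathrm{RP}^*(G)$ into an optimal partition (Miyauchi, Sonobe, and Sukegawa 2018, Theorem 3, after scaling $c$ to integers).

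Hence the algorithm is exact. Its formulation is propagating, has at most $n^4$ variables, and has $O(n^2+nm_{>0}/\log n)$ constraints.

### 4.1 Optimality

Consider a 0-1 formulation satisfying (H), with $R$ constraints and $N$ variables. Complement auxiliary variables so that the point chosen for the all-zero coloring is the all-ones vector. By soundness, propagation from a probe then never fixes a variable to 0. Bessiere et al. (2009) use a similar renaming for clauses.

Let $C(S)$ be the set of variables that are fixed to 1 starting from the probe $S$. Let $U(\sigma)$ be the support of $z^\sigma$. For a full or partial coloring $\rho$, let $A(\rho)$ be the union of the sets $C(S)$ over all fully colored, monochromatic probes $S$. Then $A(\sigma)\subseteq U(\sigma)$, and the bound $y\ge1$ is explained exactly when $y\in U(\sigma)\cup A(\sigma')$.

Given nonnegative weights $a$ on the variables, call a set $F$ of at most $w$ vertices a *boost* at $\sigma$ if

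$$a\big(A(\sigma^F)\setminus A(\sigma)\big)>\tfrac12\,a\big(A(\sigma)\big).$$

**Lemma 4.** *For each $0<\delta\le1/2$ there is an integer $s\le2^{O(w)}\log(1/\delta)$ such that, for every choice of $a$, a random coloring has $s$ pairwise disjoint boosts with probability at most $\delta$.*

*Proof.* Put $\eta=2^{-w-1}$, $k=\lceil4\eta^{-2}\ln(\eta^{-2}\delta^{-1})\rceil$, and $s=kw/\eta^2$. We twice use the fact that a $[0,1]$-valued random variable with mean at least $2\epsilon$ is at least $\epsilon$ with probability at least $\epsilon$.

Choose $Y\subseteq V$ uniformly at random, independently of $\sigma$. For a boost $F$, write $\Delta_F=A(\sigma^F)\setminus A(\sigma)$. Call $F$ *visible* if $F\cap Y=\emptyset$ and

$$a\big(\Delta_F\cap A(\sigma^F|_{Y\cup F})\big)\ge\eta\,a(\Delta_F).$$

Fix $\sigma$. The event $F\cap Y=\emptyset$ has probability at least $2\eta$. Independently of this event, each element of $\Delta_F$ lies in $A(\sigma^F|_{Y\cup F})$ with probability at least $2\eta$, since a single probe witnesses it. Thus $F$ is visible with probability at least $2\eta^2$.

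Consequently, if $\sigma$ has $s$ disjoint boosts, then with probability at least $\eta^2$ it has $\eta^2s=kw$ disjoint visible boosts. Call the latter event $\mathcal E$. It suffices to prove $\Pr[\mathcal E]\le\eta^2\delta$.

Start with $\rho=\sigma|_Y$ and perform $k$ rounds. In each round, choose by a fixed rule an extension of $\rho$ to at most $w$ further vertices that maximizes $a(A(\cdot))$. Then reveal $\sigma$ on those vertices and add the true colors to $\rho$. The round *succeeds* if they agree with the chosen extension. This has conditional probability at least $2\eta$.

Suppose that $\mathcal E$ holds, and let $g$ be the least value of $a(\Delta_F)$ among its $kw$ boosts. Then $a(A(\sigma))<2g$. Before each round, one of these boosts $F$ is still entirely uncolored. Coloring it as in $\sigma^F$ would increase $a(A(\rho))$ by at least $\eta g$, because $A(\rho)\subseteq A(\sigma)$ is disjoint from $\Delta_F$. So every success increases $a(A(\rho))$ by at least $\eta g$, and there are fewer than $2/\eta\le\eta k$ successes.

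Unconditionally, the number of successes dominates a binomial variable with mean $2\eta k$. The Chernoff bound gives $\Pr[\mathcal E]\le e^{-\eta k/4}\le\eta^2\delta$. □

For a constraint $r$, written with $\le$, let $a_r(\Lambda)$ be the sum of its positive coefficients on the variables in $\Lambda$. All upper bounds stay at 1 during propagation. Hence each variable $y$ with a negative coefficient in $r$ has a threshold $\theta_{ry}$ such that $r$ fixes $y$ exactly when the set $\Lambda$ of fixed variables satisfies $a_r(\Lambda)>\theta_{ry}$. Likewise, feasibility of $z^\sigma$ shows that $y\notin U(\sigma)$ implies $a_r(U(\sigma))\le\theta_{ry}$.

For each outcome of $P$, choose one run of propagation that fixes its end variable. Let $\mathcal L$ be the family of all sets of fixed variables that occur just before a new variable is fixed in these runs. Then $|\mathcal L|\le n^wN$. We apply Lemma 4, with $\delta=2^{-w-1}/(N+Rn^wN)$, to the following weights:

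- the unit weight on a single variable, for each variable;
- the weight $X\mapsto a_r(X\setminus\Lambda)$, for each constraint $r$ and each $\Lambda\in\mathcal L$.

Call $\sigma$ *typical* if none of these weights has $s$ disjoint boosts. This fails with probability at most $2^{-w-1}$.

A set $F$ of at most $w$ vertices is a *switch* for $r$ at $\sigma$ if some $\Lambda\in\mathcal L$ satisfies

$$\Lambda\subseteq U(\sigma)\cup A(\sigma^F)\quad\text{and}\quad a_r(\Lambda)>a_r(U(\sigma)).$$

**Lemma 5.** *If $\sigma$ is typical, then for each $r$ some set $W_r(\sigma)$ of at most $3sw$ vertices meets every switch for $r$.*

*Proof.* Switches are nonempty, so the union of a maximal disjoint family of switches meets them all. It therefore suffices to exclude $3s$ disjoint switches $F_1,\dots,F_{3s}$.

Suppose they exist, with witnesses $\Lambda_i$. Put $U=U(\sigma)$ and $G_i=\Lambda_i\setminus U$. Then

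$$G_i\subseteq A(\sigma^{F_i})\setminus A(\sigma)\quad\text{and}\quad a_r(G_i)>a_r(U\setminus\Lambda_i)\ge0.$$

Number the switches so that $g=a_r(G_1)$ is smallest.

If $y\in G_i$, then $F_i$ is a boost for the unit weight on $y$. Hence each variable lies in fewer than $s$ of the sets $G_i$, and $\sum_ia_r(G_i\cap G_1)<sg$. So fewer than $2s$ indices have $a_r(G_i\cap G_1)\ge g/2$. Each of the other indices satisfies

$$a_r(G_i\setminus\Lambda_1)=a_r(G_i\setminus G_1)>\tfrac g2>\tfrac12a_r(U\setminus\Lambda_1)\ge\tfrac12a_r(A(\sigma)\setminus\Lambda_1).$$

These indices give more than $s$ disjoint boosts for the weight $X\mapsto a_r(X\setminus\Lambda_1)$, contradicting typicality. □

**Theorem 3.** *Under (H), a 0-1 formulation with $N$ variables has at least $t/(2^{O(h^2)}\log(nN))$ constraints.*

*Proof.* Since $t\le n^3$, we may assume $R\le n^3$. Then $s\le2^{O(w)}\log(nN)$. For each constraint $r$, define the score $f_r(S)=a_r(C(S))$.

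Let $\sigma$ be typical and aligned with $P$. By Lemma 3, the chosen run fixes a first variable $y\notin U(\sigma)\cup A(\sigma')$. Say it does so by the constraint $r$, from the set $\Lambda\in\mathcal L$. Then $\Lambda\subseteq U(\sigma)\cup A(\sigma')$ and $a_r(\Lambda)>\theta_{ry}\ge a_r(U(\sigma))$. Thus $P_2$ is a switch and meets $W_r(\sigma)$.

A probe $S$ with $f_r(S)>\theta_{ry}$ has $y\in C(S)$, so it is monochromatic under neither $\sigma$ nor $\sigma'$. Since $f_r(P)>\theta_{ry}$, (4) shows that $P_1$ and $P_3$ meet $K_{f_r}(\sigma)$. By (2),

$$2^{-w-1}\le\sum_r\frac{3sw\,\mathbb E\,|K_{f_r}(\sigma)|^2}{t}\le\frac{3swRM^2}{t}.\qquad\square$$

## 5 MaxSAT Counterparts

Theorem 1 already bounds the total length of the hard clauses. We now bound their number, which shows that the saving in Section 4 has no MaxSAT counterpart.

**Theorem 4.** *Under (H), a formulation consisting of clauses has at least $t/(2^{w+1}M^3)=t/2^{O(h^2)}$ clauses.*

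*Proof.* Let there be $R$ clauses, and complement variables as in Section 4.1. No variable is ever fixed to `False`. So a clause can take part in propagation only if it has exactly one positive literal, which we call its *head*. Its other variables form its *body*.

For such a clause $r$, let $g_r(S)$ be 1 if its body is contained in $C(S)$, and 0 otherwise. For a variable $y$, let $g_y(S)$ be 1 if $y\in C(S)$, and 0 otherwise. Write $K_r$ and $K_y$ for the sets that Lemma 2 gives for these scores at $\sigma$.

Let $\sigma$ be aligned with $P$. By Lemma 3, propagation from $P$ uses a clause $r$ whose body lies in $U(\sigma)\cup A(\sigma')$ but whose head does not. Then $g_r(P)=1$ and $g_r^*(\sigma)=g_r^*(\sigma')=0$. By (4), $P_1$ and $P_3$ meet $K_r$.

Since $z^\sigma$ satisfies $r$, some body variable $y$ lies outside $U(\sigma)$, and hence in $A(\sigma')$. Thus $g_y^*(\sigma)=0$, while $g_y^*(\sigma^{P_1})=g_y^*(\sigma^{P_2})=1$. By Lemma 2, $P_1$ and $P_2$ meet $K_y$.

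Now consider $\sigma''=\sigma^{P_3}$.

- Suppose $g_r^*(\sigma'')=0$. Reversing $P_2$ in $\sigma''$ makes $P$ monochromatic and therefore changes $g_r^*$. So $P_2$ also meets $K_r$.
- Suppose $g_r^*(\sigma'')=1$. Since $g_y\ge g_r$, we have $g_y^*(\sigma'')=1$. So $P_3$ also meets $K_y$.

In the second case, $y$ is the head of some clause. Otherwise, since $y\in C(P)\setminus U(\sigma)$, it would be $x_e$ for the edge $e$ joining $P_1$ to $P_2$. Only probes containing $e$ would fix it. As $e$ is not monochromatic under $\sigma''$, this would give $g_y^*(\sigma'')=0$.

Hence all three thirds of $P$ meet a single one of at most $2R$ sets, indexed by the clauses and their heads. By (2), $2^{-w}\le2RM^3/t$. □

## 6 Evaluation of the Bounds

**Sets of transitivity constraints.** Applying Theorems 1, 3, and 4 to Example 1 gives the following.

**Theorem 5.** *There is an absolute constant $\gamma>0$ such that, for every nonempty set $\mathcal T$ of transitivity constraints, every formulation preserving $\mathcal T$ has*

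1. *at least $\gamma|\mathcal T|$ nonzeros;*
2. *at least $\gamma|\mathcal T|/\log(nN)$ constraints, if it is 0-1 with $N$ variables;*
3. *at least $\gamma|\mathcal T|$ clauses, if it consists of clauses.*

The set $\mathcal T$ itself attains the first and third bounds up to a constant factor. For the set of all transitivity constraints, take $B=\lfloor\log_2(N/n^3)\rfloor$ in Theorem 2. This shows that, with at most $N$ binary variables, the optimal number of constraints is $\Theta(n^3/\log N)$ throughout the range $n^4\le N\le2^n$.

**Sparse instances.** We next obtain the worst-case results stated in the introduction.

**Theorem 6.** *Fix $0<\alpha\le1$. For all sufficiently large $n$ and all $n^{1+\alpha}\le m\le n^2$, there is an instance with $n$ vertices and at most $m$ nonzero weights, all $\pm1$, for which every propagating formulation has*

1. *$\Omega(nm)$ nonzeros;*
2. *$\Omega(nm/\log(nN))$ constraints, if it is 0-1 with $N$ variables;*
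3. *$\Omega(nm)$ clauses, if it consists of clauses.*

*The constants depend only on $\alpha$. Every instance with these parameters has propagating formulations of the respective sizes $O(nm)$, $O(nm/\log n)$ with $N\le n^4$, and $O(nm)$. In the wider range $n\le m\le n^2$, the lower bounds hold with $nm$ replaced by $nm/2^{O((\log n)^{2/3})}$.*

*Proof.* Take Example 3 with $h=\lceil2/\alpha\rceil$, and apply Lemma 1 and Theorems 1, 3, and 4. The upper bounds come from Example 2 and Section 4.

For the wider range, take $h=\lceil(\log_2n)^{1/3}\rceil$. If $m\ge2n^{1+1/h}$, argue as before. Otherwise, build Example 3 with parameters $n'=\lfloor n^{1-1/h}/2\rfloor$ and $m'=n$, and pad it to $n$ vertices. For large $n$, these parameters are admissible and $n'm'\ge nm/(8n^{2/h})$. Both $n^{2/h}$ and $2^{O(h^2)}$ are $2^{O((\log n)^{2/3})}$. □

**Monotone circuits.** Finally, Theorem 5 shows that the circuit given by the algorithm of Warshall (1962) has optimal order among monotone circuits even on undirected graphs.

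**Corollary 1.** *A circuit of binary AND and OR gates that computes, for all pairs of vertices of an undirected $n$-vertex input graph, whether they are connected has $\Omega(n^3)$ gates.*

*Proof.* Take the variables $x_e$ as inputs and add a variable for each gate. At most two clauses per gate force it to be true when its inputs make it true. Add $\binom n2$ clauses saying that the output for $\{u,v\}$ implies $x_{uv}$. Every partition extends to a solution by evaluating the circuit. The clauses preserve all $3\binom n3$ transitivity constraints, so Theorem 5 applies. □

## 7 Conclusion

For $m\ge n^{1+\alpha}$, we have determined the worst-case size of propagating formulations for CPP up to constant factors. The formulations of Miyauchi, Sonobe, and Sukegawa (2018) are optimal in nonzeros and in clauses. With polynomially many binary variables, their constraint count can be reduced by a logarithmic factor and no further.

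The results are asymptotic. The constants in the lower bounds are very small, and we make no claim about the solver performance of $\mathrm{BP}(\mathcal T,B)$. The model excludes formulations that discard partitions by dominance, and those that detect a conflict only after the negative edge has also been fixed. Tight bounds for these classes, and the removal of the $n^{o(1)}$ loss when $m=O(n)$, are left open.
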